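# A Sharp Fourth-Root Law for Stopping Small Vibrations of a Many-Link Quadrotor Tether with Smooth Tension Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much faster a tethered quadrotor can stop tether vibrations by pulling harder. The tether is an undamped chain of $n$ equal uniform links, perturbed slightly from vertical hover. The nominal ground tension follows a smooth schedule that is independent of $n$ and of the perturbation, and the control effort may grow like any power of $n$. In natural units, no constant tension allows a stopping time below $4/3$. Among schedules bounded by $A$, the least time is asymptotic to $8\cdot3^{-7/4}A^{-1/4}$ as $A\to\infty$, although a wave on a continuous string makes a round trip in about $2A^{-1/2}$. The optimum is approached by pulling, releasing, and pulling again. The sharp asymptotic time is also found for every prescribed minimum tension.

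## I. Introduction

A quadrotor tied to the ground acts on its tether in two ways. The horizontal part of the thrust moves the upper end, and the vertical part sets the tension. Lee [1] modeled the tether by $n$ rigid links and observed that a controller designed for a taut tether leaves lateral vibrations even when the tension is doubled. He then stabilized vertical hover by linear feedback, with zero nominal tension at the ground. This raises the question of how much can be gained by combining tension control with the best possible lateral control.

For a continuous heavy chain, the control time is governed by the round-trip time of a wave [2]; see [3] for rapid stabilization. Continuous strings under a given time-dependent tension are treated in [4]. The round-trip time under a large tension $A$ is of order $A^{-1/2}$.

Rigid links behave differently. Their linearized equations are a finite element scheme, whose shortest waves have zero group velocity. With constant coefficients and a uniform mesh, this destroys uniform boundary observability [5], and the observability constant grows exponentially [6]. The closest positive result is that of Ervedoza, Marica and Zuazua [7], who restore uniform observability with a graded mesh that bends the slow waves toward the boundary. The rays of such waves are studied in [8], [9]. Sharp observation times for schemes without slow waves are given in [6]. The coefficients in [5]–[9] do not depend on time.

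In a tether, gravity bends the slow waves as a graded mesh does, and the coefficient is itself an input. To our knowledge, the resulting optimization problem has not been studied. The contributions of this paper, all for small perturbations and effort polynomial in $n$, are

1. a lower bound on the stopping time that holds for every constant tension,
2. a lower bound for all smooth schedules within given tension limits, and
3. a schedule that matches the second bound, including its constant, as the upper limit grows.

The lower bounds use the classical Gaussian beam construction [10], [11]. The upper bound combines discrete multipliers, in the tradition of [5], [7], with the conservation of wave action [12].

## II. Dynamics of a Tethered Quadrotor near Hover

We use the model of [1] with equal links. Units are chosen so that the length of the tether, its mass, and the gravitational acceleration are one. Each link is a uniform rod of length and mass $h=1/n$, with direction $q_j\in\mathsf S^2$. The joints are at $x_0=0$ and $x_j=h(q_1+\dots+q_j)$.

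The quadrotor is at $x_n$. Its mass $m>0$ and its inertia matrix $J$ do not depend on $n$, and its attitude $R\in\mathsf{SO}(3)$ satisfies $\dot R=R\hat\Omega$. With $e_3$ pointing down, the Lagrangian is

$$
\frac h6\sum_{j=1}^n\big(|\dot x_{j-1}|^2+\dot x_{j-1}\cdot\dot x_j+|\dot x_j|^2\big)+\frac m2|\dot x_n|^2+\frac12\Omega\cdot J\Omega+e_3\cdot\Big(mx_n+\frac h2\sum_{j=1}^n(x_{j-1}+x_j)\Big).
$$

The inputs are the thrust $f$, which exerts the force $-fRe_3$ at $x_n$, and the body moment $M$. This is the *full dynamic model*.

### A. Linearized Equations

Let $I=[-T/2,T/2]$ and $t_0=-T/2$. A *schedule of duration $T$* is a function $a\in C^\infty(I)$, independent of $n$, that is either positive or identically zero. It defines the nominal thrust $f_0=m+1+a(t)$.

*Hover* is the state of rest with all $q_j=-e_3$ and $R=I_{3\times3}$. It is an equilibrium for $(f,M)=(f_0,0)$, and the tension at height $s$ is then $a(t)+s$. The stabilizer in [1] uses $a\equiv0$.

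Let $y\in\mathbb R^n$ collect the joint displacements in one horizontal direction, and put $y_0=0$. The linearization at hover is (see Appendix A)

$$
\mathbf M\ddot y+\mathbf K(t)y=\mathbf Bu,\qquad \mathbf B=(0,\dots,0,1)^T, \tag{1}
$$

where $u$ is the horizontal force and the symmetric matrices are defined by

$$
y^T\mathbf My=my_n^2+\frac h3\sum_{j=1}^n(y_{j-1}^2+y_{j-1}y_j+y_j^2),\qquad
y^T\mathbf Ky=\sum_{j=1}^n\big(a+(j-\tfrac12)h\big)\frac{(y_j-y_{j-1})^2}{h}.
$$

Its energy is $E=\frac12(\dot y^T\mathbf M\dot y+y^T\mathbf Ky)$. Equation (1) with an arbitrary force $u$ is the *simplified dynamic model*. In the linearized full model, with $R=\exp\hat\eta$, the two horizontal forces satisfy

$$
(u^{(1)},u^{(2)})=f_0\,(-\eta_2,\eta_1),\qquad J\ddot\eta=M. \tag{2}
$$

### B. Problem Formulation

Put $|(y,\dot y)|^2=\dot y^T\mathbf M\dot y+h^{-1}\sum_j(y_j-y_{j-1})^2$. A state $\mathbf x$ near hover consists of two such pairs and $(\eta,\Omega)$, and it carries the product norm. The *gain* of a schedule is

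$$
\Gamma_n(a)=\limsup_{\mathbf x\to0}\ \frac1{|\mathbf x|}\,\inf\|(f-f_0,M)\|_{L^2(I)}.
$$

The infimum is over all inputs that take the full nonlinear model from $\mathbf x$ at $t_0$ to hover at $T/2$, and it is infinite if there are none. Lower bounds on $\Gamma_n$ therefore apply to every controller that performs this transfer.

The gain is *polynomial* if $\Gamma_n=O(n^k)$ for some $k$. It is *superpolynomial* if $n^{-k}\Gamma_n\to\infty$ for every $k$. For $0\le b\le A$, we wish to find

$$
T_{\rm opt}(b,A)=\inf\{T:\text{ some schedule of duration }T\text{ with }b\le a\le A\text{ has polynomial gain}\}.
$$

## III. Lower Bounds for Constant Tension

A wave at height $s$ with phase shift $\theta$ per link has frequency $H/h$, where

$$
H(t,s,\theta)=\sqrt{a(t)+s}\;\phi(\theta),\qquad \phi(\theta)=\Big(\frac{6(1-\cos\theta)}{2+\cos\theta}\Big)^{1/2}.
$$

A *ray* $(\zeta(t),\theta(t))$ is a solution of Hamilton's equations for $H$:

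$$
\dot\zeta=c\,\phi'(\theta),\qquad \dot\theta=-\frac{\phi(\theta)}{2c},\qquad c=\sqrt{a(t)+\zeta}. \tag{3}
$$

A zigzag wave, $\theta=\pi$, starts at rest. Raising the tension speeds up the first equation in (3) and slows down the second by the same factor. As a result, the zigzag initially accelerates upward at $9/2$, whatever the tension is.

### A. Simplified Dynamic Model

**Proposition 1.** Let $a\ge0$ be constant, $T<4/3$, and $k\ge0$. For large $n$ there is a nonzero initial state of (1) with the following property. Every force $u$ that keeps $E(t)\le n^kE(t_0)$ on $I$ also gives

$$
E(t)\ge(1-o(1))E(t_0)\qquad(t\in I),
$$

where $o(1)\to0$ as $n\to\infty$, uniformly in $u$.

*Proof.* See Appendix C. ∎

In particular, under any linear feedback of the form used in [1] whose overshoot is polynomial in $n$, some vibration keeps almost all of its energy throughout $I$.

### B. Full Dynamic Model

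Call a schedule *unimodal* if it is nondecreasing up to some time and nonincreasing afterwards. Monotone schedules are included.

**Proposition 2.** The gain is superpolynomial for every constant schedule with $T<4/3$, and for every unimodal schedule with $T<2/3$.

*Proof.* See Appendix C. ∎

## IV. Design of the Tension Schedule

By Proposition 2, a duration below $2/3$ requires the tension to fall and later rise again. This section determines how much that can achieve. Define

$$
r(s)=\sqrt{\frac{A+1}{b+s}},\qquad T_*(b,A)^2=\frac{32}{9}\sup_{0<s<1}\frac{1-s}{1+r(s)}. \tag{4}
$$

### A. Lower Bound for Arbitrary Schedules

**Proposition 3.** Every schedule with $b\le a\le A$ and $T<T_*(b,A)$ has superpolynomial gain.

*Proof.* See Appendix C. ∎

### B. Pull, Release, and Pull

The ray equations suggest three phases. A first pull brings all waves except the near-zigzag ones to the quadrotor. A release lets gravity shift $\theta$ quickly, so the remaining waves acquire a group velocity. A second pull multiplies that velocity.

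**Proposition 4.** For every $b_0>0$ there is $\kappa\ge2$, depending only on $b_0$, with the following property. Let $b_0\le b\le A$, and suppose that $\varepsilon=(Ab)^{-1/4}\le1/\kappa$. Put $T=(1+\kappa\varepsilon)T_*(b,A)$. Let $a$ be any even schedule with values in $[b,A]$ such that

$$
a(t)=b\quad\text{for }|t|\le\frac T4,\qquad a(t)=A\quad\text{for }|t|\ge(1+\varepsilon)\frac T4. \tag{5}
$$

Then $\Gamma_n(a)=O(n^6)$.

*Proof.* See Appendix D. ∎

### C. Optimal Time

The two bounds combine into the main result.

**Proposition 5.** We have $T_{\rm opt}(b,A)\ge T_*(b,A)$ for all $0\le b\le A$, and

$$
\lim_{A\to\infty}\ \sup_{0\le b\le A}\frac{T_{\rm opt}(b,A)}{T_*(b,A)}=1.
$$

In particular, as $A\to\infty$,

$$
T_{\rm opt}(0,A)\sim\frac{8}{3^{7/4}}\,A^{-1/4},\qquad
T_{\rm opt}(A/\beta,A)\to\frac43\sqrt{\frac{2}{1+\sqrt\beta}}\quad\text{for fixed }\beta\ge1.
$$

*Proof.* See Appendix E. ∎

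The case $\beta=1$ shows that the constant $4/3$ in Proposition 2 cannot be increased. When both limits are large, the optimal time depends to leading order only on their ratio.

### D. Numerical Example

The tether in [1] is $5\,\mathrm m$ long and has mass $0.3\,\mathrm{kg}$. The units of time and force are then $0.714\,\mathrm s$ and $2.94\,\mathrm N$, and the bound for constant tension is $0.95\,\mathrm s$. For $A=100$, a wave on a continuous string makes a round trip in $0.14\,\mathrm s$, while (4) requires more than $0.25\,\mathrm s$ for every schedule.

These values describe the limit of many links and say nothing quantitative about $n=5$. The neighborhood of hover that can be steered may shrink with $n$, and the exponent $6$ is not claimed to be optimal. Schedules that jump, or that depend on $n$ or on the initial state, are not covered.

## Appendix

### A. Linearization

Gravity and the nominal vertical thrust have the combined potential

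$$
h\sum_j\big(a+(j-\tfrac12)h\big)\,e_3\cdot q_j.
$$

To second order, $e_3\cdot q_j$ equals $-1$ plus half the squared norm of the horizontal part of $q_j$. This gives $\mathbf K$, and the kinetic energy gives $\mathbf M$. The expansion $Re_3=e_3+\eta\times e_3+O(|\eta|^2)$ and Euler's equation give (2). The variation of $f$ does not enter at first order.

We next show that $\Gamma_n$ equals the corresponding gain of (1), (2). The full model is smooth and affine in $w=(f-f_0,M)$. Its terminal state is therefore a $C^1$ function of $(\mathbf x,w)$ near zero, with $w\in L^2(I)$. The derivative is $\Phi\mathbf x+Lw$, where $\Phi$ is invertible.

If the linear gain is finite, then $L$ is onto. The implicit function theorem on $(\ker L)^\perp$ gives a steering input that differs from the least-norm linear one by $o(|\mathbf x|)$.

Conversely, suppose $\Gamma_n<\infty$, and let $w_\delta$ steer $\delta\mathbf x$ with $\|w_\delta\|\le(\Gamma_n+o(1))\delta|\mathbf x|$. A weak limit of $w_\delta/\delta$ as $\delta\to0$ steers $\mathbf x$ in the linear model and has norm at most $\Gamma_n|\mathbf x|$. Hence the two gains agree.

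Finally, for any smooth $Z:I\to\mathbb R^n$, solutions of (1) satisfy

$$
\frac d{dt}\big(Z^T\mathbf M\dot y-\dot Z^T\mathbf My\big)=uZ_n-(\mathbf M\ddot Z+\mathbf KZ)^Ty. \tag{6}
$$

### B. Wave Packets

For functions of the height $s$, define

$$
Dg(s)=\frac{g(s+\frac h2)-g(s-\frac h2)}h,\qquad \mu g(s)=\frac{g(s+\frac h2)+g(s-\frac h2)}2,
$$

$$
\mathsf M=1+\frac{h^2}6D^2=\frac{1+2\mu^2}3.
$$

Row $j<n$ of (1), divided by $h$, is $\mathsf M\ddot y-D((a+s)Dy)=0$ at $s=jh$.

**Lemma 1.** Suppose a ray satisfies $0<\zeta<1$ and $0<\theta<2\pi$ on $I$. For every $k$ and all large $n$ there is a smooth $Z:I\to\mathbb R^n$ with

$$
Z_n\equiv0,\qquad Z(t_0)^T\mathbf MZ(t_0)=1,\qquad \sup_I|\mathbf M\ddot Z+\mathbf KZ|\le C_kh^k.
$$

*Proof.* Write $\hat\omega=ih\partial_t$, $\hat\theta=-ih\partial_s$, and $\mathsf m(\theta)=(2+\cos\theta)/3$. Then

$$
h^2\big(\mathsf M\partial_t^2-D(a+s)D\big)=-\hat\omega^2\mathsf m(\hat\theta)+4\sin(\hat\theta/2)\,(a+s)\sin(\hat\theta/2).
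$$

The symbol of this operator is $\mathsf m(\theta)(H^2-\omega^2)$. Apply it to

$$
e^{i(S(t)+\theta(t)(s-\zeta(t)))/h}\,G(t,\xi),\qquad \xi=\frac{s-\zeta(t)}{\sqrt h},\qquad \dot S=\theta\dot\zeta-H.
$$

By (3), the operators $s$, $\hat\theta$, $\hat\omega$ act on $G$ as

$$
\zeta+\sqrt h\,\xi,\qquad \theta-i\sqrt h\,\partial_\xi,\qquad H+\sqrt h\,(H_s\xi-iH_\theta\partial_\xi)+ih\partial_t,
$$

where $H$ and its derivatives are evaluated on the ray.

Taylor's formula gives an asymptotic expansion $\sum_jh^{j/2}L_j$ on $C^\infty(I;\mathcal S)$, where $\mathcal S$ is the Schwartz space. The form of the symbol gives $L_0=L_1=0$, and

$$
L_2=-2\mathsf mH\,\big(i\partial_t-\mathcal Q(t)-d(t)\big).
$$

Here $\mathsf mH>0$, $d$ is a smooth complex scalar, and $\mathcal Q$ is a symmetrized quadratic form in $(\xi,-i\partial_\xi)$ with smooth real coefficients.

The propagator of such a quadratic Hamiltonian is unitary and acts smoothly on $\mathcal S$ [11, Ch. 3]. Choose a nonzero solution of $L_2G_0=0$. By Duhamel's formula, solve

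$$
L_2G_l=-\sum_{j=3}^{l+2}L_jG_{l+2-j}\qquad(l\ge1).
$$

A long enough finite sum $G=\sum_l h^{l/2}G_l$ leaves a residual smaller than any prescribed power of $h$.

Multiply by a cutoff supported in $(0,1)$ and equal to one near $\zeta(I)$. This adds an error smaller than every power of $h$. Now sample at the joints. Riemann sums show that $Z^*\mathbf MZ$ is of order $\sqrt h$ at $t_0$. Take the larger of the real and imaginary parts and normalize. ∎

### C. Proofs of Propositions 1–3

**Rays that stay below the quadrotor.** With $\lambda=\phi^2\in[0,12]$, differentiation gives

$$
(\phi')^2=1+\frac\lambda4-\frac{\lambda^3}{432},\qquad -\phi\phi''=-\frac\lambda4+\frac{\lambda^3}{144}\le9. \tag{7}
$$

Start a ray at time $t_*$ from $(s_*,\pi)$, where $0<s_*<1$. Since $\phi$ vanishes linearly at $0$ and $2\pi$, the angle $\theta$ stays in $(0,2\pi)$. It decreases, so $\phi'(\theta)$ has the sign of $t-t_*$. Hence $\zeta\ge s_*$ on $I$. By (3) and (7),

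$$
\ddot\zeta=\frac{\dot a\,\phi'}{2c}+\frac12\Big(1+\frac{\lambda^3}{216}\Big)\le\frac{\dot a\,\phi'}{2c}+\frac92.
$$

For a unimodal schedule, choose $t_*$ at the peak. Then $\dot a\phi'\le0$, and so $\zeta\le s_*+\frac94(t-t_*)^2$. If $T<2/3$ and $s_*$ is small, Lemma 1 applies. For a constant schedule take $t_*=0$, and $T<4/3$ suffices.

For Proposition 3, take $t_*=0$. By (4), we can choose $s_*$ such that

$$
\tfrac9{32}T^2(1+r)<1-s_*,\qquad r=r(s_*).
$$

While $\zeta\le1$, we can write $c(t)=\sqrt{b+s_*}\;r^{\chi(t)}$ with $0\le\chi\le1$. By convexity of the exponential,

$$
\frac{c(t_1)}{c(t_2)}\le r^{\chi(t_1)(1-\chi(t_2))}\le1+(r-1)\chi(t_1)(1-\chi(t_2)).
$$

Also $\frac d{dt}\phi'(\theta)\le9/(2c)$ by (7). For $t>0$ it follows that

$$
\begin{aligned}
\zeta(t)-s_*&\le\frac92\int_0^t\!\!\int_0^{t_1}\frac{c(t_1)}{c(t_2)}\,dt_2\,dt_1\\
&\le\frac92\Big(\frac{t^2}2+(r-1)\int_0^t\chi\int_0^t(1-\chi)\Big)\le\frac98(1+r)t^2.
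\end{aligned}
$$

Thus $\zeta$ cannot reach $1$ by time $T/2$. Time reversal, with $\theta$ replaced by $2\pi-\theta$, treats $t<0$. So Lemma 1 applies in this case as well.

**The gain.** Take $Z$ from Lemma 1. Start from $y=0$, $\dot y=Z(t_0)$, with all other variables zero. This state has norm one. For any input that steers it to zero, (6) gives

$$
1\le C_kh^k\int_I|y|\,dt.
$$

Since $a$ is positive or identically zero, $\dot E\le CE+C|u|\sqrt E$, with $C$ independent of $n$. Moreover $|\dot y|\le C\sqrt{nE}$, and $\|u\|_{L^2}\le C\|M\|_{L^2}$ by (2). Therefore

$$
1\le C_k'h^{k-1/2}(1+\|M\|_{L^2}).
$$

As $k$ is arbitrary, Propositions 2 and 3 follow.

**The energy.** For Proposition 1, apply Lemma 1 with exponent $k+2$, and give $y$ the initial data of $Z$. The normalization of $Z$ implies $E(t_0)\ge h/4$. Since $\mathbf K$ is constant and $Z_n\equiv0$,

$$
\frac d{dt}\big(\dot Z^T\mathbf M\dot y+Z^T\mathbf Ky\big)=(\mathbf M\ddot Z+\mathbf KZ)^T\dot y=o(E(t_0))
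$$

under the assumed bound on $E$. Likewise, the energy of $Z$ stays equal to $(1+o(1))E(t_0)$. The Cauchy–Schwarz inequality for the energy inner product completes the proof. ∎

### D. Proof of Proposition 4

In this proof, the constants $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $b_0$. In particular they do not depend on $\kappa$. Constants $C_a$ may also depend on the schedule, on $m$ and $J$, and on orders of differentiation.

The symbol $o(1)$ refers to $n\to\infty$ with the schedule fixed, uniformly in time. We absorb such terms into errors $O(\varepsilon^k)$ by taking $n$ large. Since $\varepsilon\le1/\kappa$, we may assume that $\varepsilon$ is small.

Put $\gamma=\sqrt{a(t)}$. From $T_*\le T\le2T_*$ we get $T\asymp(b/A)^{1/4}$, and hence

$$
\int_I\gamma^{-1}\le\frac T{\sqrt b}\asymp\varepsilon,\qquad \int_I\gamma\le T\sqrt A\asymp\varepsilon^{-1}. \tag{8}
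$$

**Step 1: Duality.** Let $z$ solve (1) with $u=0$. Let $W$ be the solution of $\ddot W=z_n$ that is orthogonal in $L^2(I)$ to affine functions. We claim that, for all large $n$ and all such $z$,

$$
|(z,\dot z)(t_0)|\le n^6\|W\|_{L^2(I)}. \tag{9}
$$

This implies the proposition by the usual duality argument [13], as follows. Given a state of norm one, first choose a cubic $\eta(t)$ that steers the attitude to rest. In each horizontal direction it produces a force $u^0$ with $|u^0|\le C_a$. By (6), an additional force $u$ stops the tether if, for every $z$,

$$
\int_Iuz_n=-(z^T\mathbf M\dot y-\dot z^T\mathbf My)(t_0)-\int_Iu^0z_n.
$$

By (9), the right side is a linear functional of $W$ with norm at most $C_an^6$. Represent it as $\int_IwW$, where $w$ is orthogonal to affine functions and $\|w\|_{L^2}\le C_an^6$.

Solve $\ddot u=w$ with zero initial data. Then $u$ and $\dot u$ vanish at both ends of $I$, so $\int uz_n=\int wW$. By (2), these forces are produced by a moment of norm at most $C_an^6$ that leaves the endpoint values of $(\eta,\dot\eta)$ unchanged. Appendix A now gives $\Gamma_n\le C_an^6$.

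To prove (9), suppose that along a sequence $n\to\infty$ there are solutions with $|(z,\dot z)(t_0)|=1$ and $\|W\|_{L^2}\le h^6$.

**Step 2: Removing the endpoints.** The energy of $z$ stays between $1/C_a$ and $C_a$. Thus $|z_j|\le C_a$ and $|\dot z_j|\le C_ah^{-1/2}$. Diagonal dominance gives $\|\mathbf M^{-1}\|_\infty\le6/h$. Differentiating (1) then yields $|\partial_t^lz_j|\le C_ah^{-l}$ for every $l$.

In particular, $\|W\|_{H^{36}}\le C_ah^{-34}$. The Gagliardo–Nirenberg inequality

$$
\|\partial_t^lW\|_\infty\le C_a\|W\|_{L^2}^{1-\vartheta}\|W\|_{H^{36}}^{\vartheta},\qquad \vartheta=\frac{l+1/2}{36},
$$

with $l=2,3,4$ gives

$$
|z_n|\le C_ah^3,\qquad|\dot z_n|\le C_ah^2,\qquad|\ddot z_n|\le C_ah. \tag{10}
$$

Now regard $z$ as a function on $\frac h2\mathbb Z$. Set $z(\pm jh)=\pm z_j$ for $0\le j<n$, and set $z=0$ elsewhere. Use the inner product $\langle g_1,g_2\rangle=h\sum g_1g_2$ and its norm. The operators $\mu,D,\mathsf M$ commute, $D$ is skew, $\mu$ is symmetric with $\|\mu\|\le1$, and $\frac13\le\mathsf M\le1$.

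Put $\tau=a(t)+|s|$, $v=\dot z$ and $p=Dz$. Then

$$
\mathsf M\dot v=D(\tau p)+\rho,\qquad \dot p=Dv. \tag{11}
$$

By oddness, $\rho$ is supported at the four points $\pm1$ and $\pm(1-h)$. By the last two rows of (1), its values there are bounded by $C_a(h^{-1}|\ddot z_n|+h^{-2}|z_n|)$. So (10) gives $\|\rho\|=o(1)$. It also shows that discarding $z_n$ changes the energy by $o(1)$.

The average $\mu z$ satisfies (11) too, with residual

$$
\bar\rho=\mu\rho+D[\mu,\tau]p,\qquad \|\bar\rho\|\le\|p\|+o(1). \tag{12}
$$

Here we used $\|D\|\le2/h$ and $\|[\mu,\tau]\|\le h/2$.

**Step 3: The displacement tends to zero.** Interpolate $z$ linearly between the points of $h\mathbb Z$. The interpolants are bounded in $L^\infty(I;H^1)\cap W^{1,\infty}(I;L^2)$ and supported in $|s|\le1$. They are therefore precompact in the uniform norm. Any limit $U$ is an odd finite-energy solution of $U_{tt}=(\tau U_s)_s$ that vanishes for $|s|\ge1$.

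On the final pull, $\tau$ is independent of $t$, so we may mollify $U$ in time. For $s>0$,

$$
\partial_s(\tau U_t^2+\tau^2U_s^2)=U_t^2+\partial_t(2\tau U_sU_t),\qquad |2\tau U_sU_t|\le A^{-1/2}(\tau U_t^2+\tau^2U_s^2).
$$

Integrate over a time interval whose ends move inward at the rate $A^{-1/2}$ as $s$ decreases from $1$ to $0$. The integral of $\tau U_t^2+\tau^2U_s^2$ starts at zero and cannot increase. By (8), the pull lasts longer than $2A^{-1/2}$, so $U$ vanishes on an open time interval.

Finite-energy solutions of a uniformly hyperbolic equation with coefficients $C^1$ in time are determined by their Cauchy data [14, Ch. 3]. Hence $U=0$ on $I$, and $\|z\|=o(1)$.

**Step 4: Three identities.** Identities (13) and (14) below hold for $z$, and also for $\mu z$ with $(v,p,\rho)$ replaced by $(\mu v,\mu p,\bar\rho)$. The weights $\chi$ are independent of $n$, smooth in $t$, and Lipschitz in $s$. Lipschitz constants are taken on $|s|\le2$.

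*Equipartition.* Differentiate $\langle\chi z,\mathsf Mv\rangle$. Since $\|z\|=o(1)$ and $\|[D,\chi]z\|\le\operatorname{Lip}(\chi)\|z\|$,

$$
\int_{t_1}^{t_2}\big(\langle\chi v,\mathsf Mv\rangle-\langle\chi\tau p,p\rangle\big)\,dt=o(1). \tag{13}
$$

*Transport.* Define

$$
E_\chi=\tfrac12\langle\chi v,\mathsf Mv\rangle+\tfrac12\langle\chi\tau p,p\rangle.
$$

Up to an error $O(h\operatorname{Lip}(\chi)\|v\|^2)$, this equals $\langle\chi,\mathcal E\rangle$, where

$$
\mathcal E=\tfrac16v^2+\tfrac13(\mu v)^2+\tfrac12\tau p^2\ge0
$$

is supported in $|s|\le1$. From (11),

$$
\dot E_\chi=\tfrac12\langle\dot\chi v,\mathsf Mv\rangle+\tfrac12\langle(\dot\chi\tau+\chi\dot a)p,p\rangle+\langle\tau p,F_\chi v\rangle+\big\langle\rho,\chi v+\tfrac12\mathsf M^{-1}[\chi,\mathsf M]v\big\rangle,
$$

where

$$
F_\chi=[\chi,D]-\tfrac12D\mathsf M^{-1}[\chi,\mathsf M],\qquad \|F_\chi v\|\le C\operatorname{Lip}(\chi)\|v\|.
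$$

If $\chi=\psi(s)\tau^{-1/2}$, then $\chi\dot a=-2\tau\dot\chi$. The first two terms then integrate to $o(1)$ by (13). For such weights,

$$
E_\chi(t_2)-E_\chi(t_1)=\int_{t_1}^{t_2}\big(\langle\tau p,F_\chi v\rangle+\langle\rho,\chi v\rangle\big)\,dt+o(1). \tag{14}
$$

We need one exact value of $F_\chi$. From $[s,D]=-\mu$ and $[s,\mathsf M]=-\frac{h^2}3\mu D$ we get $F_s=-\mathsf M^{-1}\mu$. Let $\sigma=\operatorname{sgn}s$, with $\sigma(0)=0$. Splitting $v=\dot z$ into its parts on $s\ge h$ and $s\le-h$ gives

$$
F_{1-|s|}\,v=\mathsf M^{-1}\mu(\sigma v),\qquad \mu(\sigma v)=\sigma\mu v. \tag{15}
$$

*Momentum.* For the solution $z$, put $P_\psi=-\langle\psi\mathsf Mv,\mu p\rangle$ and $g=(\mu v)^2-\frac{h^2}{12}(Dv)^2$. On $h\mathbb Z$,

$$
(\mathsf Mv)(\mu Dv)=\tfrac12Dg,\qquad D(\tau p)\,\mu p=\sigma(\mu p)^2+\tfrac12(\mu\tau)D(p^2).
$$

Summation by parts gives, for $\psi=s$ and $\psi=\sigma$,

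$$
\dot P_\psi=\tfrac12\langle D\psi,g\rangle+\tfrac12\langle D(\psi\,\mu\tau),p^2\rangle-\langle\psi\sigma,(\mu p)^2\rangle+o(1).
$$

For $\psi=s$, we have $\langle1,g\rangle=2\|\mu v\|^2-\langle v,\mathsf Mv\rangle$. Also $D(s\,\mu\tau)=\tau+|s|$ at the link midpoints, where $p$ is supported. Therefore

$$
\dot P_s\ge\|\mu v\|^2-\|\mu p\|^2+\tfrac12\big(\langle\tau p,p\rangle-\langle v,\mathsf Mv\rangle\big)-o(1). \tag{16}
$$

For $\psi=\sigma$, the only midpoints with $D\sigma\ne0$ are $\pm h/2$. There $D\sigma=1/h$ and $g=v(h)^2/6\ge0$. Also $D(\sigma\,\mu\tau)\ge1$ at every midpoint. Writing $P=P_\sigma$, we obtain

$$
\dot P\ge\tfrac12\|p\|^2-\|\mu p\|^2-o(1). \tag{17}
$$

**Step 5: The solution is nearly a zigzag.** Let $N$ and $\bar N$ be the wave actions $E_{\tau^{-1/2}}$ of $z$ and $\mu z$. For large $n$,

$$
N\asymp\gamma^{-1}\|v\|^2+\gamma\|p\|^2,\qquad \bar N\asymp\gamma^{-1}\|\mu v\|^2+\gamma\|\mu p\|^2,\qquad \bar N\le CN.
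$$

Rescale $z$, by a factor between $1/C_a$ and $C_a$, so that $N(0)=1$. Since $\operatorname{Lip}(\tau^{-1/2})\le\gamma^{-3}$, the flux term in (14) is at most $C\gamma^{-1}N$ in absolute value. By (8), $N=1+O(\varepsilon)$ on $I$.

Put $\nu^2=\max_I\bar N$. Applying (14) to $\mu z$ and using (12) gives

$$
\nu^2-\min_I\bar N\le C\int_I\gamma^{-1}\big(\bar N+\sqrt{N\bar N}\big)+o(1)\le C\varepsilon\nu+o(1).
$$

Let $I_+$ be the final pull. Identity (13) for $\mu z$, together with (8), gives

$$
\min_I\bar N\le C\varepsilon\int_{I_+}\|\mu v\|^2+o(1).
$$

Next integrate (16) over $I_+$. Using (13) and $|P_s|\le\|v\|\|\mu p\|\le C\nu$, we get

$$
\int_{I_+}\|\mu v\|^2\le C\nu+C\varepsilon\nu^2+o(1).
$$

As $\nu\le C$, the last three inequalities imply $\nu^2\le C\varepsilon\nu+o(1)$. Hence

$$
\bar N=O(\varepsilon^2)\quad\text{on }I. \tag{18}
$$

**Step 6: The solution must reach the quadrotor.** The quantity $X=E_{(1-|s|)\tau^{-1/2}}$ measures the mean distance of the wave from the quadrotor. It satisfies $X\ge-o(1)$. Its weight differs from $(1-|s|)/\gamma$ by a function with Lipschitz constant $O(\gamma^{-3})$.

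Use (15), $\mathsf M^{-1}=3-2\mu^2\mathsf M^{-1}$ and $3\mathsf M=1+2\mu^2$. They give

$$
\langle p,F_{1-|s|}v\rangle=3\langle\mu p,\sigma v\rangle+O(\bar N)=-9P+O(\bar N).
$$

The flux term for $X$ is therefore $-9\gamma P+O(\gamma\varepsilon^2+\gamma^{-1})$. Apply (14) on both halves of $I$. Since $a$ is even and $X(\pm T/2)\ge-o(1)$, we obtain from (8)

$$
X(0)\ge\frac92\int_0^{T/2}\gamma(t)\big(P(t)-P(-t)\big)\,dt-C\varepsilon. \tag{19}
$$

Let $Y=E_{1/\tau}$. By (17), (13) and (18),

$$
P(t)-P(-t)\ge\frac12\int_{-t}^tY-C\varepsilon^3. \tag{20}
$$

We bound $Y$ on each part of the schedule (5).

- During the release, (14) applies with $\psi=(b+|s|)^{-1/2}$, and the flux is $O(1/b)$. As $Y(0)\asymp b^{-1/2}$, this gives $Y=(1+O(\varepsilon))Y(0)$.
- During the pulls, $Y\ge(A+1)^{-1/2}N-o(1)\ge(1-C\varepsilon)A^{-1/2}$.
- During the two transitions, $Y\ge-o(1)$.

Put $\alpha=T/4$. Up to a factor $1-C\varepsilon$, the term $\frac12\int_{-t}^tY$ is thus at least $tY(0)$ for $t\le\alpha$. For $t\ge(1+\varepsilon)\alpha$, it is at least $\alpha Y(0)+(t-(1+\varepsilon)\alpha)A^{-1/2}$, up to the same factor. Substituting (20) into (19) yields

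$$
X(0)\ge\frac9{32}T^2\Big(\frac12+\big(\sqrt A+\tfrac12\sqrt b\big)Y(0)\Big)-C\varepsilon. \tag{21}
$$

The factor $1-C\varepsilon$ has been absorbed because the main term is $O(1)$.

Let $\Pi$ be the probability distribution of $|s|\in[0,1]$ under the normalized weight $\tau^{-1/2}\mathcal E$ at $t=0$. Up to $o(1)$,

$$
X(0)=\int(1-s)\,d\Pi,\qquad Y(0)=\int(b+s)^{-1/2}\,d\Pi.
$$

For $0\le s\le1$,

$$
1+r(s)-\Big(\frac12+\frac{\sqrt A+\frac12\sqrt b}{\sqrt{b+s}}\Big)=\frac{\frac12(\sqrt{b+s}-\sqrt b)+\sqrt{A+1}-\sqrt A}{\sqrt{b+s}}\le\frac1b.
$$

Since $T^2/b=O(\varepsilon^2)$, inequality (21) implies

$$
\int\Big(\frac9{32}T^2(1+r(s))-(1-s)\Big)\,d\Pi\le C\varepsilon.
$$

By (4), the integrand is at least $\frac9{32}(T^2-T_*^2)(1+r(s))$. This is at least $\kappa\varepsilon/C$, because $T=(1+\kappa\varepsilon)T_*$ and $T_*^2(1+r(s))\asymp1$. For $\kappa$ large in terms of $b_0$ we have a contradiction, which proves (9). ∎

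### E. Proof of Proposition 5

The lower bound is Proposition 3. Fix $b_0>0$. Proposition 4 shows that $T_{\rm opt}/T_*\to1$ as $A\to\infty$, uniformly for $b_0\le b\le A$.

For $b<b_0$ we have $T_{\rm opt}(b,A)\le T_{\rm opt}(b_0,A)$. The substitution $s'=(b_0+s)/(1+b_0)$ in (4) gives

$$
T_*(b_0,A)\le(1+b_0)^{3/4}T_*(0,A)\le(1+b_0)^{3/4}T_*(b,A).
$$

Letting $A\to\infty$ and then $b_0\to0$ proves the uniform limit.

Finally, (4) gives

$$
\sqrt A\;T_*(0,A)^2\to\frac{32}9\max_{0\le s\le1}(1-s)\sqrt s=\frac{64}{3^{7/2}},
$$

with the maximum at $s=1/3$. For $b=A/\beta$, we have $r(s)\to\sqrt\beta$ uniformly in $s$, which gives the second formula. ∎
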